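# Exponential Family Reinforcement Learning in Polynomial Time via Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm, ELRL, for episodic reinforcement learning (RL) when the transitions form an exponential family with $d$ parameters. ELRL uses no planning oracle, sampler or partition function, and it does not know the base measure. It solves a convex empirical likelihood problem and plans on the states it has already observed. Its regret after $T$ interactions is $T^{1/2+o(1)}$, with polynomial dependence on $d$, the horizon, the number of actions, and the coverability $C$ of the transition kernel. No smoothness, curvature or isoperimetry is assumed. We show that polynomial dependence on $C$ is unavoidable, and that the planning problem which earlier algorithms delegate to an oracle is NP-hard already for $C=2$.

## 1 Introduction

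We study regret minimization in episodic RL with a large state space and nonlinear dynamics. Many nonlinear models can be learned from few samples, but the algorithms usually leave an intractable step to an oracle. This leads to the question:

<p align="center"><i>Can a nonlinear transition model be learned and controlled in polynomial time, with no oracle at all?</i></p>

We consider the exponential family transitions of Chowdhury et al. [1],

$$
\mathbb P(ds'\mid s,a)=q(ds')\exp\big(\langle\psi(s'),W_0\phi(s,a)\rangle-Z(s,a)\big), \tag{1}
$$

where $\psi,\phi$ are known features, $q$ is a base measure, $W_0$ is unknown, and $Z$ is the log-partition function. Their algorithm, Exp-UCRL, uses maximum likelihood and therefore needs $Z$. Li et al. [2] removed $Z$ from the estimation step by score matching, under differentiability and nondegeneracy conditions on $\psi$. Their algorithm, SMRL, still calls an optimistic planner. They left its efficient implementation, and the treatment of general state spaces, open.

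A better planner cannot close this gap, because planning requires integration against $q$, which is NP-hard even in very simple instances. A learner has a resource that a planner lacks, however: the environment supplies samples. We discard $q$ and represent every transition as a reweighting of observed next states.

Our contributions are the following.

- We prove nonasymptotic guarantees for the empirical likelihood estimator of (1) with unknown $q$ (Theorems 1 and 2). The estimator fits one nuisance parameter per observation, yet its total in-sample squared Hellinger error is $\tilde O(d+C)$. Here $d=d_\psi d_\phi$ and $C$ is the coverability (Definition 2). The scale of $W_0$ otherwise enters only logarithmically.
- We give an algorithm that runs in polynomial time and has regret $\mathrm{poly}(C,d,A,H)\,T^{1/2+o(1)}$, where $A$ is the number of actions and $H$ is the horizon (Theorem 3). It explores by seeking state-action pairs whose weights have a small effective sample size.
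- We show that polynomial dependence on $C$ is necessary: statistically when $q$ is unknown, and under the exponential time hypothesis even when the whole model is known (Proposition 4).

To our knowledge, this is the first regret guarantee for (1) with a general base measure in which every step takes polynomial time. Unlike [2], we require finitely many actions, bounded $\psi$, and i.i.d. initial states. Section 5 compares the guarantees, and Appendix A covers related work.

**Notation.** We write $a\lesssim b$ when $a$ is at most an absolute constant times $b$. For vectors, $\|\cdot\|$ is the Euclidean norm. For measures, $\|\cdot\|$ is total mass, $(\cdot)_+$ is the positive part, and $\wedge$ is the minimum. We write $\nu(f)=\int f\,d\nu$. For nonnegative arrays of the same shape, $\rho(U,V)^2=\sum_i(\sqrt{U_i}-\sqrt{V_i})^2$.

## 2 Problem statement

The MDP has a measurable state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, a horizon $H$, and a known reward $r:\mathcal S\times\mathcal A\to[0,1]$. Each episode starts from an independent draw of an unknown initial distribution. We write $x=(s,a)$, use $y$ for a next state, and set $\mathbb PV(x)=\int V(y)\,\mathbb P(dy\mid x)$.

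Policies may be randomized and history dependent. Let $V^\pi$ be the expected total reward of $\pi$, and let $V^\star$ be its maximum. If $\pi^k$ is played in episode $k$, the **regret** over $K\ge2$ episodes is

$$\mathcal R(K)=\sum_{k=1}^K\big(V^\star-V^{\pi^k}\big),\qquad T=KH.$$

### 2.1 Exponential family transitions

**Definition 1.** The transitions are given by (1), where $\psi\in\mathbb R^{d_\psi}$ and $\phi\in\mathbb R^{d_\phi}$ have norm at most $1$, and $\|W_0\|_F\le B$ for a known $B\ge1$. Both $W_0$ and the probability measure $q$ are unknown.

We write $p(y\mid x)$ for the density with respect to $q$. Note that $|Z|\le B$ and $|\log p|\le 2B$.

### 2.2 Coverability

**Definition 2** (Pushforward coverability, cf. [5, 6, 7]). Let $\mu(y)=\sup_xp(y\mid x)$. The coverability is $\int\mu\,dq$, and $C$ denotes a known upper bound on it.

We also write $\mu$ for the measure $\mu\,dq$, so that

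$$\mathbb P(\cdot\mid x)\le\mu\ \text{ for all }x,\qquad\|\mu\|\le C. \tag{2}$$

Coverability measures how strongly $x$ can influence the next state. The following bounds hold for every $q$, however complicated, and in every dimension.

- **Bounded tilts.** One can always take $C=e^{2B}$.
- **Low rank.** If $W_0$ has rank $k$, one can take $C=e^2(1+2B)^k$. The vectors $W_0\phi(x)$ have a $1$-net of size $(1+2B)^k$, and moving to a net point changes $\log p$ by at most $2$.
- **Finitely many feature values.** If $\psi$ takes $S$ values, one can take $C=S$, whatever $B$ is.

## 3 Model estimation via empirical likelihood

### 3.1 Background on empirical likelihood

Given transitions $(x_i,y_i)_{i\le n}$, empirical likelihood replaces $q$ by free weights $e^{b_j}$ on the observed states [16, 17]. Define

$$P^{W,b}_{ij}=\frac{\exp(\langle\psi(y_j),W\phi(x_i)\rangle+b_j)}{\sum_k\exp(\langle\psi(y_k),W\phi(x_i)\rangle+b_k)},\qquad \mathcal L(W,b)=-\sum_i\log P^{W,b}_{ii}.$$

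Let $(\hat W,\hat b)$ minimize $\mathcal L$ to additive accuracy $1$ over $\|W\|_F\le B$ and $\|b\|_\infty\le2B$. Put $\hat P=P^{\hat W,\hat b}$.

At a new $x$ we cap the weights, so that a few wrongly favored states cannot dominate. Set

$$\kappa_j=\max_i\hat P_{ij},\qquad v_j(x)=e^{\langle\psi(y_j),\hat W\phi(x)\rangle+\hat b_j},\qquad w_j(x)=\min\{t\,v_j(x),\kappa_j\}, \tag{3}$$

where $t=t(x)$ makes $\sum_jw_j(x)=1$. Such a $t$ exists because $\sum_j\kappa_j\ge1$. Our estimate of $\mathbb PV(x)$ is

$$wV(x)=\sum_jw_j(x)V(y_j).$$

We call this procedure a *fit*.

**Computational efficiency.** The loss is jointly convex, so the ellipsoid method finds $(\hat W,\hat b)$ in time $\mathrm{poly}(n,d,\log B)$. The number $t(x)$ is found by sorting.

### 3.2 Concentration guarantees

The natural target for $\hat P$ is the matrix of ideal importance weights,

$$p_{ij}=\frac{p(y_j\mid x_i)}{\sum_lp(y_j\mid x_l)}.$$

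**Theorem 1.** Fix $x_1,\dots,x_n$, and draw $y_i\sim\mathbb P(\cdot\mid x_i)$ independently. With probability at least $1-\delta$,

$$\rho(\hat P,p)^2\lesssim d\log(3Bn)+\big(C+\log(2/\delta)\big)\log^2(3n).$$

The weights also generalize to new inputs.

**Theorem 2.** Suppose in addition that the $x_i$ are i.i.d. from a distribution $\nu$, and fix $V:\mathcal S\to[0,1]$. With probability at least $1-\delta$,

$$\nu\big((wV-\mathbb PV)^2\big)\le\frac\Gamma n,\qquad\nu\big(\|w\|^2\big)\le\frac\Gamma n, \tag{4}$$

where $\Gamma=c_0\,d_\phi(C+d)^2\log^7(3dBn/\delta)$ for an absolute constant $c_0\ge1$.

Neither theorem requires the laws $\mathbb P(\cdot\mid x)$ to overlap substantially. The proofs are in Appendix B. They use the fact that, for fixed $W$, the optimal $b$ does not depend on how inputs are paired with outputs. Averaging over pairings produces a matrix permanent, which we bound in terms of $C$.

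## 4 Algorithm and main result

### 4.1 Algorithm specification

Empirical Likelihood for RL (ELRL) runs in phases with accuracy $\varepsilon=1,\frac12,\frac14,\dots$. In a phase, each action has a **price** $c_h(s,a)$ in the grid $\mathcal T=\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$, which estimates its suboptimality. A deterministic default policy $\pi^\circ$ always pays $\varepsilon$. An action is *$\tau$-allowed* if its price is at most $\tau$.

The agent keeps a list $\Pi$ of deterministic Markov policies. Let $\pi^\tau$ follow $\pi$ when its action is $\tau$-allowed, and $\pi^\circ$ otherwise. Data are collected by two kinds of policies.

- The policy $\beta_\tau$ draws $\pi$ uniformly from $\Pi$. At each step it plays a uniform $\tau$-allowed action with probability $1/(2H)$, and otherwise follows $\pi^\tau$.
- The policy $\beta$ draws $\tau\in\mathcal T$ with probability proportional to $1/\tau$ and runs $\beta_\tau$.

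The parameters are

$$\alpha=2AH,\quad J=\lceil\log_2K\rceil+1,\quad\ell=1+\Big\lceil\sqrt{\tfrac{\log K}{\log\alpha}}\Big\rceil,\quad\eta=(2^{10}H^5J^2K)^{-\frac1{\ell-1}},\quad\lambda=\frac{\eta}{2^{10}H^3J},$$

$$N=\lfloor HJ\ell C/\eta\rfloor+1,\qquad R=1+NHJ\ell,\qquad M_1=2R\alpha^\ell,$$

$$\theta=4M_1\alpha\Gamma/\eta,\qquad M_2=64\theta\alpha^\ell/\eta^2,\qquad n_0=\lceil M_2\alpha\Gamma/\lambda^3\rceil.$$

Here $\Gamma$ is taken from Theorem 2 with sample size $K$ and failure probability $\delta'=\delta/(3H^2J\ell K)$.

**Algorithm 1 (ELRL).** Start with $c_h\equiv1$ and any $\pi^\circ$. For $m=0,1,\dots$, do the following until $K$ episodes have been played.

1. Set $\varepsilon=2^{-m}$, $n=n_0/\varepsilon^2$, $n_\tau=n\varepsilon/\tau$, and $\Pi=(\pi^\circ)$.
2. Repeat for $N$ rounds:
   - **Estimation.** For each $h$, fit $w^h$ to the step-$h$ transitions of $n$ new episodes of $\beta$. For each $h,\tau$, fit $w^{h,\tau}$ to the step-$h$ transitions of $n_\tau$ new episodes of $\beta_\tau$.
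   - **Planning.** For each *target* $(h,\tau,t)\in[H]\times\mathcal T\times\{0,\dots,\ell-1\}$, define the novel set
   $$\mathcal N=\{x:\|w^{h,\tau}(x)\|^2>\theta/(\eta^tn_\tau)\}.$$
   Starting from $Q_h=\mathbf 1_{\mathcal N}$, compute backwards
   $$V_i(s)=\max_{a\ \tau\text{-allowed}}\big[Q_i(s,a)-2H\lambda(c_i(s,a)-\varepsilon)\big],\qquad Q_{i-1}=w^{i-1}V_i.$$
   Append to $\Pi$ the policy that attains these maxima through step $h$ and then follows $\pi^\circ$.
3. **Price update.** For each $h$, fit $w^h$ on $nR$ new episodes of $\beta$. Compute $Q_h=r/H+w^hV_{h+1}$ and $V_h=\max_aQ_h$, with $V_{H+1}=0$. The next default policy is greedy for $Q$. The next prices are the gaps $V_h(s)-Q_h(s,a)$, rounded up to the next phase's grid.

### 4.2 Computational complexity

Each backup $w^iV_{i+1}$ is determined by the values of $V_{i+1}$ at no more than $K$ stored states. Every planning step is therefore finite dynamic programming. Once these values are stored, a policy or price can be evaluated at a new state using (3). The total running time is $\mathrm{poly}(K,H,A,d,\log B)$, counting real arithmetic operations (including exponentials and logarithms) and evaluations of $\phi,\psi,r$.

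### 4.3 Regret guarantee

**Theorem 3** (ELRL regret guarantee). Under Definitions 1 and 2, with probability at least $1-\delta$,

$$\mathcal R(K)\le A^3d_\phi\,C^{3/2}(C+d)^2\cdot\mathrm{poly}\Big(H,\log\frac{dBK}\delta\Big)\cdot e^{6\sqrt{\log(2AH)\log K}}\,\sqrt K.$$

The proof is in Appendix C. For every $\gamma>0$, the exponential factor is at most $(2AH)^{9/\gamma}K^\gamma$. Thus every exponent of $K$ above $1/2$ is attained with a polynomial prefactor. We have not optimized the polynomials, and the power of $H$ is large.

The proof uses only (2) and (4). It therefore applies to any MDP with bounded coverability whose backups can be estimated by weights satisfying (4).

## 5 Empirical likelihood vs score matching and maximum likelihood

### 5.1 General comparison

| | Exp-UCRL [1] | SMRL [2] | ELRL |
|---|---|---|---|
| Planning oracle | needed | needed | none |
| $Z$ in estimation | needed | none | none |
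| Base measure | known | known, differentiable | unknown |
| State space | general | Euclidean | general |
| Structural quantities | curvature of $Z$ | curvature of $Z$, derivatives of $\psi,q$ | $C$ |
| Actions | general | general | finite |
| Growth in $T$ | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | $T^{1/2+o(1)}$ |

When an optimistic planner is available and their structural constants are moderate, the earlier regret bounds are smaller than ours. ELRL applies when no such planner exists. It also dispenses with the condition $\sum_i\partial_i\psi\,\partial_i\psi^\top\succeq\alpha_1I$ of [2], which forces $d_\psi$ to be at most the state dimension.

### 5.2 What cannot be removed

**Proposition 4.**

1. For a fully known model with $q$ given by an unnormalized weight function, finding an optimal action is NP-hard, even if $H=A=C=2$ and $d=B=1$.
2. Assume that 3-SAT on $k$ variables has no randomized $2^{o(k)}$-time algorithm, and fix $\gamma>0$. No algorithm has both running time $\mathrm{poly}(K,d,H,B)\,C^{o(1)}$ and expected regret $\mathrm{poly}(d,H,B)\,C^{o(1)}K^{1-\gamma}$. This holds even for known models with $A=2$.
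3. If $q$ is unknown, the worst-case expected regret is $\Omega(\sqrt{CK})$ for $A=2$ and $3\le C\le K$. It is $\Omega(\min\{A,K\})$ for $C=2$ and $A\ge2$. Both bounds hold with $W_0$ known, $H=d_\phi=d_\psi=2$, and $B=\mathrm{poly}(A,K)$.

The proof is in Appendix D. Part 1 and Theorem 3 together exhibit a class in which learning by interaction is tractable although planning from the model's description is NP-hard.

## 6 Conclusion

We have shown that exponential family transitions with polynomial coverability can be learned and controlled in polynomial time, with nearly $\sqrt T$ regret and no knowledge of the base measure. Several questions remain.

- *Sharp rates.* We do not know whether an efficient algorithm can avoid the factor $T^{o(1)}$, or what the optimal power of $C$ is.
- *Adaptive data.* A martingale version of Theorem 1 would be a step toward reusing data and allowing adversarial initial states.
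- *Kernelization.* The fit depends on the features only through inner products, but our analysis uses finite-dimensional nets.

## A Related work

The closest works are [1, 2] and the Gaussian case [3], all of which assume a planner. Ouhamma et al. [4] replace optimism by reward randomization and propose planning with random features. Their procedure still uses the maximum likelihood estimate, the function $Z$, and integrals over the state space. By Proposition 4(1), these cannot all be computed efficiently for a general base measure unless P = NP.

Xie et al. [5] showed that coverability permits $\sqrt T$ regret, using a computationally inefficient algorithm. Under pushforward coverability, [6] gives sample complexity guarantees using optimization oracles for weight and value functions, and [7] uses a simulator with resets. Regression oracles alone do not suffice for exploration in general [8, 9]. Our algorithm additionally uses the norm of the regression weights.

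Several ingredients have precedents. Policy covers appear in [10], and truncated occupancies in [11]. Our phase induction follows inverse gap weighting [12], which [13] extends to layered MDPs. Dynamic programming on sampled states goes back to Rust [14], who knows the transition density, and to Ormoneit and Sen [15], who use local smoothing.

The loss $\mathcal L$ is classical in semiparametric statistics [16, 17], where its analysis is asymptotic. It is also the inverse entropic optimal transport objective [18]. The dimension-free rates for entropic transport in [19] have constants exponential in the scale of the cost, which corresponds to our $B$. Permanents are used to study permutation mixtures in [20], and the weights $p_{ij}$ are the balance heuristic of [21].

## B Empirical likelihood details

Define

$$\sigma(y)=\sum_lp(y\mid x_l),\qquad m(y)=\frac{\max_lp(y\mid x_l)}{\sigma(y)}\in[1/n,1],\qquad m_j=m(y_j).$$

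Given the inputs, the $m_j$ are independent, and $\sum_j\mathbb Em_j=\int\max_lp(y\mid x_l)\,dq\le C$. By Lemma 9, with probability at least $1-\delta$,

$$\textstyle\sum_jm_j\le2C+\log(1/\delta). \tag{5}$$

Both proofs use a constant number of events of probability $1-\delta$. Rescaling $\delta$ gives the stated forms.

### B.1 Proof of Theorem 1

**Step 1: averaging over pairings.** Fix $W$. By Sinkhorn's theorem [22], the positive matrix with entries $e^{\langle\psi(y_j),W\phi(x_i)\rangle}$ has a unique doubly stochastic rescaling $S$ by row and column factors. Let $U_{ij}=\sqrt{S_{ij}p_{ij}}$. By uniqueness, permuting the $y_j$ permutes the columns of $U$.

Let $\mathbb Q$ be the law under which the $y_j$ are i.i.d. from $\frac1n\sum_l\mathbb P(\cdot\mid x_l)$. The true law has density $\prod_inp_{ii}$ with respect to $\mathbb Q$. Exchangeability under $\mathbb Q$ gives

$$\mathbb E\left[\frac{\prod_i\sqrt{S_{ii}/p_{ii}}}{(n^n/n!)\operatorname{per}U}\right]=\mathbb E_{\mathbb Q}\left[\frac{n!\prod_iU_{ii}}{\operatorname{per}U}\right]=1. \tag{6}$$

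**Step 2: bounding the permanent.** Let $\iota=2+\log n$, and let $\rho_j$ be the $\rho$-distance between the $j$th columns of $S$ and $p$. Both columns sum to $1$, so $\sum_iU_{ij}=1-\rho_j^2/2$. Moreover,

$$\iota\max_iU_{ij}\le\iota\big(m_j+\sqrt{m_j}\,\rho_j\big)\le2\iota^2m_j+\rho_j^2/4.$$

Lemma 10, together with $n^n/n!\le e^n$ and $\log z\le z-1$, yields

$$\log\big((n^n/n!)\operatorname{per}U\big)\le-\tfrac14\rho(S,p)^2+2\iota^2\textstyle\sum_jm_j.$$

Take a $(1/n)$-net of the ball $\|W\|_F\le B$ with at most $(3Bn)^d$ points. Apply Markov's inequality to (6) and take a union bound. With probability at least $1-\delta$, every net point satisfies

$$\frac12\sum_i\log\frac{S_{ii}}{p_{ii}}+\frac14\rho(S,p)^2\le2\iota^2\sum_jm_j+d\log(3Bn)+\log\frac1\delta. \tag{7}$$

**Step 3: using optimality.** The vector $b_j^\star=-\log(\sigma(y_j)/n)$ is feasible, and $P^{W_0,b^\star}_{ij}=p_{ij}/r_i$ with $r_i=\sum_jp_{ij}$. Since $\sum_ir_i=n$, we have $\sum_i\log r_i\le0$. Hence $\sum_i\log\hat P_{ii}\ge\sum_i\log p_{ii}-1$.

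Let $W$ be the net point nearest to $\hat W$, and put $P'=P^{W,\hat b}$. The entries of $P'$ and $\hat P$ agree within factors $e^{\pm2/n}$. Therefore

$$\rho(P',\hat P)\le2,\qquad\textstyle\sum_i\log(P'_{ii}/p_{ii})\ge-3.$$

The quantity $\log(S_{ij}/P'_{ij})$ is a function of $i$ plus a function of $j$. As $S$ is doubly stochastic,

$$\sum_i\log\frac{S_{ii}}{P'_{ii}}=\sum_{i,j}S_{ij}\log\frac{S_{ij}}{P'_{ij}}\ge\rho(S,P')^2,$$

where the inequality compares KL divergence with Hellinger distance in each row. The left side of (7) is thus at least $\frac12\rho(S,P')^2+\frac14\rho(S,p)^2-\frac32$. The triangle inequality and (5) finish the proof. ∎

### B.2 Proof of Theorem 2

For each $j$, $\sqrt{\kappa_j}$ is at most $\sqrt{m_j}$ plus the $\rho$-distance between the $j$th columns of $\hat P$ and $p$. By Theorem 1 and (5), we may therefore assume

$$\max\Big\{\rho(\hat P,p)^2,\ \sum_jm_j,\ \sum_j\kappa_j\Big\}\le\Gamma_0,\qquad1\le\Gamma_0\lesssim(C+d)\log^3(3Bn/\delta).$$

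**Step 1: a uniform inequality.** Let $\chi(x)=(\phi(x),Z(x),1)$. Let $\mathcal G$ consist of the functions $\exp(\min\{c,\langle\zeta,\chi(x)\rangle\})$ with $c\le0$ and $|c|,\|\zeta\|_\infty\le20(B+\log n)$. Consider all functions $F$ of the forms

$$g_1,\qquad|g_1-g_2|,\qquad g_1(\sqrt{g_2}-\sqrt{g_3})^2,\qquad g_1,g_2,g_3\in\mathcal G.$$

They take values in $[0,1]$ and are $O(d_\phi+B)$-Lipschitz in $O(d_\phi)$ bounded parameters. Apply Lemma 9 to a $(1/n)$-net in the supremum norm. With probability at least $1-\delta$ over the inputs, all such $F$ satisfy

$$n\,\nu(F)\le2\sum_iF(x_i)+L,\qquad1\le L\lesssim d_\phi\log(3dBn/\delta). \tag{8}$$

The parameter bounds in the applications below follow from $|\log p|\le2B$, $|\hat b_j|\le2B$, and $\kappa_j\ge e^{-6B}/n$.

**Step 2: ideal weights.** Define

$$u(x,y)=\min\{p(y\mid x)/\sigma(y),\,m(y)\},\qquad u_j(x)=u(x,y_j).$$

Then $u_j(x_i)=p_{ij}$, $u(\cdot,y)\in\mathcal G$, and $\sum_iu(x_i,y)=1$. By (8), for every $y$,

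$$\nu\big(u(\cdot,y)^2\big)\le m(y)\,\nu\big(u(\cdot,y)\big)\le3Lm(y)/n. \tag{9}$$

The function $x\mapsto(p(y\mid x)-\sigma(y)u(x,y))/\mu(y)$ has the form $|g_1-g_2|$ and vanishes at every $x_i$. Its $\nu$-mean is therefore at most $L/n$.

Write $uV=\sum_ju_jV(y_j)$. Given the inputs, the bias of this estimate at $x$ is

$$\mathbb PV(x)-\mathbb E[uV(x)]=\int\big(p(y\mid x)-\sigma(y)u(x,y)\big)V(y)\,q(dy)\in[0,1].$$

Its $\nu$-mean, and hence its $\nu$-mean square, is at most $LC/n$.

Given the inputs, the summands $u_jV(y_j)$ are independent elements of $L^2(\nu)$. By (9), each has squared norm at most $3L/n$, and their expected squared norms sum to at most $3LC/n$. Apply Lemma 11 to $V$ and to the constant function $1$. With $\bar u=\sum_ju_j$, and using (9) once more, we obtain

$$\nu\big((uV-\mathbb PV)^2\big)+\nu\big((\bar u-1)^2\big)\lesssim\frac{LC\log^2(3/\delta)}n,\qquad\nu(\|u\|^2)\le\frac{3L\Gamma_0}n. \tag{10}$$

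**Step 3: comparing two columns at a time.** The normalizer $t(x)$ in (3) depends on all $n$ nuisance parameters. We bypass it by normalizing at a single column $k$. Define

$$z^k_j(x)=\min\Big\{\frac{p(y_k\mid x)}{\sigma(y_k)}\frac{v_j(x)}{v_k(x)},\ \kappa_j\Big\},\qquad\Lambda(x)=\sum_{k,j}u_k(x)\Big(\sqrt{z_j^k(x)}-\sqrt{u_j(x)}\Big)^2.$$

The $(k,j)$ term divided by $m_k(\kappa_j+m_j)$ has the third form in Step 1. Summing (8) over all pairs gives

$$n\,\nu(\Lambda)\le2\sum_i\Lambda(x_i)+2L\Gamma_0^2.$$

Fix a row $i$. Let $\Delta_i=\rho(\hat P_{i\cdot},p_{i\cdot})^2$ and $s_k=p_{ik}/\hat P_{ik}$. Then $z_j^k(x_i)=\min\{s_k\hat P_{ij},\kappa_j\}$. Since $\hat P_{ij}\le\kappa_j$,

$$\rho\big(z^k(x_i),\hat P_{i\cdot}\big)^2\le\min\{(\sqrt{s_k}-1)^2,\Gamma_0\}.$$

If $s_k\le4$, then $p_{ik}(\sqrt{s_k}-1)^2\le4(\sqrt{p_{ik}}-\hat P_{ik}^{1/2})^2$. If $s_k>4$, then $p_{ik}\le4(\sqrt{p_{ik}}-\hat P_{ik}^{1/2})^2$. Also $\sum_kp_{ik}\le\Gamma_0$. The triangle inequality now gives $\Lambda(x_i)\le2\Gamma_0\Delta_i+8\Gamma_0\Delta_i$. Since $\sum_i\Delta_i\le\Gamma_0$,

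$$\nu(\Lambda)\lesssim L\Gamma_0^2/n. \tag{11}$$

**Step 4: normalization.** Put $\xi=12\sqrt\Lambda+2|\bar u-1|$, and fix $x$ with $\xi(x)<1$. Then $\Lambda\le1$ and $\bar u\in[\frac12,\frac32]$, so some $k$ has $\rho(z^k,u)^2\le2\Lambda$. By Cauchy–Schwarz,

$$\|z^k-u\|_1\le\sqrt{2\Lambda}\,\big(2\sqrt{\bar u}+\sqrt{2\Lambda}\big)\le6\sqrt\Lambda.$$

Both $w$ and $z^k$ have the form $(\min\{tv_j,\kappa_j\})_j$, which is coordinatewise monotone in $t$. Hence $\|w-z^k\|_1=|1-\|z^k\|_1|$, and it follows that $\|w-u\|_1\le\xi$. Consequently

$$|wV-\mathbb PV|\le|uV-\mathbb PV|+\xi,\qquad\|w\|\le\|u\|+\xi.$$

These two inequalities are trivial when $\xi(x)\ge1$. Squaring, integrating, and applying (10) and (11) proves (4). ∎

## C Regret guarantee proof

**Notation.** Fix a phase and the list $\Pi$ at the start of a round. The list never has more than $R$ entries. Phase $m\ge1$ begins only if $n_04^{m-1}\le K$, so $\varepsilon\ge1/K$ and $|\mathcal T|\le J$. The choice of $\eta$ then gives

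$$H^2J\eta^\ell\le\lambda\varepsilon. \tag{12}$$

Let $g(\pi)=\mathbb E_\pi\sum_hc_h(x_h)\ge H\varepsilon$ be the expected price of $\pi$. Let $d_h^\pi$ be the law of $s_h$ under $\pi$, and put $\Sigma_{h,\tau}=\sum_{\pi\in\Pi}d_h^{\pi^\tau}$. Let $D_{h,\tau}$ and $\nu_{h,\tau}$ be the laws of $s_h$ and $x_h$ under $\beta_\tau$. Let $\nu_h$ be the law of $x_h$ under $\beta$. By construction,

$$D_{h,\tau}(ds)\le\alpha\,\nu_{h,\tau}(ds,a)\ \text{ for $\tau$-allowed }a,\qquad\Sigma_{h,\tau}\le2RD_{h,\tau},\qquad\sum_\tau\frac{\nu_{h,\tau}}\tau\le\frac2\varepsilon\nu_h. \tag{13}$$

### C.1 Preliminary lemmas

Random actions alone lose a factor $\alpha$ of coverage at every step. The first lemma shows how to pay this factor at most $\ell$ times rather than $H$ times.

Fix $\tau$ and omit it from subscripts. Given sub-probability rules $k_h(a\mid s)$ supported on $\tau$-allowed actions, define

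$$\mathsf T_hf=\int f(ds)\sum_ak_h(a\mid s)\,\mathbb P(\cdot\mid s,a).$$

By (13) and (2), $\mathsf T_hD_h\le\alpha D_{h+1}$ and $\mathsf T_hf\le\|f\|\mu$.

**Lemma 5** (Splitting). Let $F_1=D_1$ and $F_{h+1}=\mathsf T_hF_h$. For $G\ge1$, set $G_0=0$, $G_{t+1}=\alpha G_t+G$, and $f_{h,t}=(F_h-G_tD_h)_+$. Suppose that for all $h<H$ and $t<t^\star$,

$$\|f_{h,t}\|\le\eta^t\quad\Longrightarrow\quad\|(\mathsf T_hf_{h,t}-GD_{h+1})_+\|\le\eta^{t+1}. \tag{14}$$

Then $\|(F_h-G\alpha^{t^\star}D_h)_+\|\le\eta^{t^\star}$ for all $h\le H$.

*Proof.* We show by induction on $h$ that $\|f_{h,t}\|\le\eta^t$ for all $t\le t^\star$. This is immediate if $t=0$ or $h=1$. The inductive step follows from (14) and

$$F_{h+1}\le\mathsf T_h(G_tD_h+f_{h,t})\le G_{t+1}D_{h+1}+(\mathsf T_hf_{h,t}-GD_{h+1})_+.$$

Finally, $G_t\le G\alpha^t$ because $\alpha\ge2$. ∎

Define the potential

$$\Phi=\sum_{h\le H}\sum_{\tau\in\mathcal T}\sum_{t<\ell}\eta^{-t}\big\|(\eta^t\mu)\wedge\Sigma_{h,\tau}\big\|\in[0,HJ\ell C].$$

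Every term is nondecreasing as the list grows. Call a round **quiet** if it increases $\Phi$ by at most $\eta$. By the choice of $N$, every completed phase has a quiet round.

**Lemma 6.** Every policy $\hat\pi$ appended in a quiet round satisfies $\|(d_h^{\hat\pi^\tau}-M_1D_{h,\tau})_+\|\le\eta^\ell$ for all $h,\tau$.

*Proof.* Apply Lemma 5 with $F_h=d_h^{\hat\pi^\tau}$, $G=2R$, and $t^\star=\ell$. If $\|f_{h,t}\|\le\eta^t$, then $\mathsf T_hf_{h,t}\le(\eta^t\mu)\wedge F_{h+1}$. Comparing densities pointwise gives

$$(\mathsf T_hf_{h,t}-\Sigma_{h+1})_+\le(\eta^t\mu)\wedge(\Sigma_{h+1}+F_{h+1})-(\eta^t\mu)\wedge\Sigma_{h+1}.$$

In a quiet round the right side has mass at most $\eta^{t+1}$. Since $\Sigma_{h+1}\le2RD_{h+1}$, this verifies (14). ∎

Next we mark the part of an arbitrary policy $\pi$ that the data do not cover. The marks serve only the analysis and do not change the trajectory.

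Let $E_{h,\tau}$ be the event that the trajectory is unmarked through step $h$ and its first $h$ actions are $\tau$-allowed. Let $F_{h,\tau}$ be the law of $s_h$ restricted to $E_{h-1,\tau}$. At step $h$, for each $\tau$ such that $E_{h-1,\tau}$ holds, mark the trajectory with probability

$$\frac{d(F_{h,\tau}-M_2D_{h,\tau})_+}{dF_{h,\tau}}(s_h),$$

using an independent coin. The probability of ever being marked is at most

$$\operatorname{lost}(\pi):=\sum_{h,\tau}\|(F_{h,\tau}-M_2D_{h,\tau})_+\|.$$

The unmarked part of $F_{h,\tau}$ is at most $M_2D_{h,\tau}$. By (13),

$$\Pr\nolimits_\pi(E_{h,\tau},\,x_h\in\cdot)\le M_2\alpha\,\nu_{h,\tau}. \tag{15}$$

**Lemma 7** (Error transfer). If $|e|\le1$ and $\nu_h(e^2)\le\Gamma/n$, then every policy $\pi$ satisfies

$$\mathbb E_\pi\big[\mathbf 1_{E_{h,1}}|e(x_h)|\big]\le2\lambda g(\pi),\qquad\mathbb E_\pi|e(x_h)|\le2\lambda g(\pi)+\operatorname{lost}(\pi).$$

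*Proof.* Let $\bar c$ be the largest price paid through step $h$. Then $\mathbb E_\pi\bar c\le g(\pi)$ and $|e|\le\lambda\bar c+e^2/(4\lambda\bar c)$. By (15) and (13),

$$\mathbb E_\pi\Big[\mathbf 1_{E_{h,1}}\frac{e^2}{\bar c}\Big]\le M_2\alpha\sum_\tau\frac{\nu_{h,\tau}(e^2)}\tau\le\frac{2M_2\alpha\Gamma}{\varepsilon n}\le2\lambda^3\varepsilon.$$

This proves the first claim. The second follows because $E_{h,1}$ fails only on marked trajectories. ∎

Call the list **covering** if $\operatorname{lost}(\pi)\le g(\pi)/(32H)$ for every policy $\pi$.

**Lemma 8.** Condition on the history before a round. If the list is not covering, the round is quiet with probability at most $3H^2J\ell\delta'$.

*Proof.* Fix a policy $\pi$ that violates the covering condition, and write $g=g(\pi)$. For each $\tau$, let $k_h(a\mid s)$ be the conditional probability of $E_{h,\tau}\cap\{a_h=a\}$ given $E_{h-1,\tau}$ and $s_h=s$. Then $F_{h+1,\tau}=\mathsf T_hF_{h,\tau}$.

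Use the notation of Lemma 5 with $G=64\theta/\eta^2$. For each target $(h,\tau,t)$, let $\mathcal U$ be the positive set of the signed measure $\mathsf T_hf_{h,t}-GD_{h+1,\tau}$. These sets are determined before the round.

Except with probability $3H^2J\ell\delta'$, the following hold for every target.

- (a) Each planning error $e_i=w^iV_{i+1}-\mathbb PV_{i+1}$ satisfies $\nu_i(e_i^2)\le\Gamma/n$.
- (b) The fit $w^{h,\tau}$ satisfies (4) for $V=\mathbf 1_{\mathcal U}$.
- (c) At most $2n_\tau D_{h+1,\tau}(\mathcal U)+\Gamma$ of that fit's next states lie in $\mathcal U$.

Claims (a) and (b) follow from Theorem 2. In (a), the function $V_{i+1}$ takes values in $[0,1]$ and is built from batches independent of $w^i$. Claim (c) follows from Lemma 9. We assume (a)–(c) and that the round is quiet, and derive a contradiction.

**Step 1: $\pi$ rarely reaches a novel set.** Fix a target, and let $\hat\pi=\hat\pi^\tau$ be its policy. Markov's inequality and (b) give $\nu_{h,\tau}(\mathcal N)\le\Gamma\eta^t/\theta$. By Lemma 6 and (13),

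$$\Pr\nolimits_{\hat\pi}(x_h\in\mathcal N)\le\eta^\ell+M_1\alpha\Gamma\eta^t/\theta=\eta^\ell+\eta^{t+1}/4.$$

For every level $\tau'$, the measure $F_{i,\tau'}$ of $\hat\pi$ is at most $d_i^{\hat\pi^{\tau'}}$. Since $M_2\ge M_1$, Lemma 6 also gives $\operatorname{lost}(\hat\pi)\le HJ\eta^\ell$. Unroll the planning recursion along $\hat\pi$, and apply Lemma 7 and (12):

$$\begin{aligned}\mathbb EV_1(s_1)&=\Pr\nolimits_{\hat\pi}(x_h\in\mathcal N)-2H\lambda\big(g(\hat\pi)-H\varepsilon\big)+\sum_{i<h}\mathbb E_{\hat\pi}e_i(x_i)\\&\le\eta^{t+1}/4+2H^2\lambda\varepsilon+2\lambda\varepsilon.\end{aligned}$$

Along $\pi$, the nonnegativity of $V_i$ gives

$$\mathbf 1_{E_{i-1,\tau}}V_i(s_i)\ge\mathbf 1_{E_{i,\tau}}\big(Q_i(x_i)-2H\lambda c_i(x_i)\big).$$

Unrolling this inequality and applying Lemma 7 shows that $\mathbb EV_1(s_1)\ge\Pr_\pi(E_{h,\tau},x_h\in\mathcal N)-4H\lambda g$. Since $g\ge H\varepsilon$, we conclude that

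$$\Pr\nolimits_\pi(E_{h,\tau},\,x_h\in\m{N})\le\eta^{t+1}/4+8H\lambda g. \tag{16}$$

**Step 2: verifying (14).** Let $t^\star$ be the least $t\ge0$ with $\eta^t<32H\lambda g/\eta$. By (12), $t^\star\le\ell$. Fix $t<t^\star$, put $z=\eta^t$, and suppose $\|f_{h,t}\|\le z$. We have $z\ge\lambda\varepsilon$ and $n_\tau\ge n\varepsilon$, so

$$zn_\tau\ge\lambda n_0\ge16M_2\alpha\Gamma/\eta^2. \tag{17}$$

Let $\tilde f(ds,a)=f_{h,t}(ds)k_h(a\mid s)$. This measure has mass at most $z$ and is dominated by the left side of (15). Writing $w=w^{h,\tau}$,

$$(\mathsf T_hf_{h,t})(\mathcal U)\le\tilde f(\mathcal N)+\int_{\mathcal N^c}w\mathbf 1_{\mathcal U}\,d\tilde f+\int|w\mathbf 1_{\mathcal U}-\mathbb P\mathbf 1_{\mathcal U}|\,d\tilde f.$$

The first term is at most $\eta z/2$, by (16) and $t<t^\star$.

For the second term, the definition of $\mathcal U$ gives $D_{h+1,\tau}(\mathcal U)\le z/G$. For $x\notin\mathcal N$, Cauchy–Schwarz, (c) and (17) imply

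$$\big(w\mathbf 1_{\mathcal U}(x)\big)^2\le\frac\theta{zn_\tau}\Big(\frac{2n_\tau z}G+\Gamma\Big)\le\frac{\eta^2}{16}.$$

The second term is therefore at most $\eta z/4$.

By Cauchy–Schwarz, (15), (b) and (17), the third term is at most $\sqrt{zM_2\alpha\Gamma/n_\tau}\le\eta z/4$. The three bounds sum to $\eta^{t+1}$, which proves (14).

**Step 3: conclusion.** Since $G\alpha^{t^\star}\le M_2$, Lemma 5 gives

$$\operatorname{lost}(\pi)\le HJ\eta^{t^\star}<32H^2J\lambda g/\eta=g/(32H).$$

This contradicts the choice of $\pi$. ∎

### C.2 Regret proof

*Proof of Theorem 3.* There are at most $K$ completed rounds and price updates in total. By a union bound, with probability at least $1-\delta$, every quiet round starts with a covering list and every backup in a price update satisfies (4). We work on this event.

**Accuracy of a price update.** Consider a completed phase, and let $e_h=w^hV_{h+1}-\mathbb PV_{h+1}$ be the errors in its price update. The law $\nu_h$ from the quiet round is at most $R$ times the corresponding law for the final list. The update uses $nR$ samples, so $\nu_h(e_h^2)\le\Gamma/n$. Lemma 7 and the covering condition give $\mathbb E_\pi|e_h(x_h)|\le g(\pi)/(16H)$ for every $\pi$.

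Define

$$\operatorname{gap}(\pi)=\frac{V^\star-V^\pi}H,\qquad\Delta(\pi)=\mathbb E_\pi\sum_h\big(V_h(s_h)-Q_h(x_h)\big),\qquad v=\mathbb EV_1(s_1)-\frac{V^\star}H.$$

Telescoping along $\pi$ yields

$$|v+\operatorname{gap}(\pi)-\Delta(\pi)|\le g(\pi)/16. \tag{18}$$

**Prices track suboptimality.** We claim that in every phase, for all $\pi$,

$$\operatorname{gap}(\pi)/2\le g(\pi)\le4\operatorname{gap}(\pi)+2H\varepsilon. \tag{19}$$

In the first phase, $g=H$ and $\operatorname{gap}\le1$, so (19) holds.

Suppose (19) holds in a completed phase. The right side of (18) is then at most $\operatorname{gap}(\pi)/4+H\varepsilon/8$. Applying (18) to an optimal policy gives $v\ge-H\varepsilon/8$. Applying it to the greedy policy, for which $\Delta=0$, gives $v\le H\varepsilon/8$. With $\varepsilon'=\varepsilon/2$, it follows that

$$|\operatorname{gap}(\pi)-\Delta(\pi)|\le\operatorname{gap}(\pi)/4+H\varepsilon'/2.$$

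By the rounding rule, the next phase's expected price $g'$ satisfies $\max\{\Delta,H\varepsilon'\}\le g'\le2\Delta+H\varepsilon'$. Hence $g'\le\frac52\operatorname{gap}+2H\varepsilon'$ and $\operatorname{gap}\le\frac43(\Delta+H\varepsilon'/2)\le2g'$. This proves (19).

**Summing the regret.** By (19), an episode of $\beta_\tau$ has regret at most $2H^2\tau$. An episode of $\beta$ therefore has regret at most $2H^2J\varepsilon$. Each round costs at most $4H^3Jn\varepsilon$, and the price update costs at most $2RH^3Jn\varepsilon$. Thus phase $m$, complete or not, costs at most $6RH^3Jn_02^m$.

If $K\le n_0$, then $\mathcal R(K)\le HK\le H\sqrt{n_0K}$. Otherwise the last phase has $2^m\le2\sqrt{K/n_0}$. In both cases,

$$\mathcal R(K)\le24RH^3J\sqrt{n_0K}\lesssim C^{3/2}\,\Gamma\,H^{21/2}J^{11/2}\ell^3\,\alpha^{\ell+1}\eta^{-9/2}\sqrt K.$$

Let $\omega=\sqrt{\log\alpha\,\log K}$. The choice of $\ell$ gives $\alpha^{\ell+1}\le\alpha^3e^\omega$ and $\eta^{-1}\le2^{10}H^5J^2e^\omega$. Substituting these bounds and the value of $\Gamma$ completes the proof. ∎

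## D Proof of Proposition 4

**Part 1.** Given a formula on $k$ variables, take states $(z,b)\in(\{0,1\}^k\cup\{\bot\})\times\{\pm1\}$. Give a state base weight $9$ if $z$ satisfies the formula, $1$ if $z=\bot$, and $0$ otherwise. Set $\psi=b$, $\phi=a\in\{\pm1\}$, and $W_0=1$. Since $\psi$ takes two values, $C=2$ is valid.

The reward is $\mathbf 1\{b=1\}$ if $z\ne\bot$, and $\mathbf 1\{b=-1\}$ if $z=\bot$. The advantage of the first action $+1$ over $-1$ is

$$\tanh(1)\,\big(q(z\ne\bot)-q(z=\bot)\big).$$

This exceeds $1/2$ if the formula is satisfiable, and is below $-1/2$ otherwise.

**Part 2.** Let $\mathcal S=\{\pm1\}^k$ with $q$ uniform. Take $H=k+1$ and

$$\psi(s)=s/\sqrt k,\qquad\phi(s,a)=(s_2,\dots,s_k,a)/\sqrt k,\qquad W_0=k^2I.$$

The reward indicates that $s$ satisfies the formula. The dynamics are those of a shift register whose bits flip independently with probability at most $e^{-2k}$. They are easy to simulate, and $C=2^k$ is valid.

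If the formula is satisfiable, then $V^\star\ge1/2$. The hypothesized algorithm has expected regret at most $K/4$ for some $K=2^{o(k)}$. It therefore visits a satisfying assignment with probability at least $1/(4H)$. Repeating it $O(H)$ times solves 3-SAT in time $2^{o(k)}$.

**Part 3.** Let $M=\lfloor(C-1)/2\rfloor$. Take $2M+1$ equally spaced unit vectors in the plane, labeled $e_0$ and $e_{i,a}$ for $i\in[M]$, $a\in\{0,1\}$. There are $M$ equally likely initial states, all with $\psi=e_0$ and reward $0$. For each $(i,a)$ there are two states with $\psi=e_{i,a}$, having rewards $0$ and $1$. The measure $q$ gives equal mass to each value of $\psi$.

Set $\phi(i,a)=e_{i,a}$ at initial states, and $\phi=e_0$ elsewhere. Take $W_0=B'I$ with $B'$ a sufficiently large polynomial in $K$. Except with exponentially small probability, every transition then has $\psi(s')=\phi(s,a)$. The MDP thus simulates $M$ two-armed Bernoulli bandits whose means are determined by $q$.

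Give each bandit the means $\frac12\pm\gamma$ in an independent random order, where $\gamma=c\sqrt{M/K}$. Swapping one order changes the law of the bandit interaction by KL divergence $O(K\gamma^2/M)$. For a small constant $c$, Pinsker's inequality shows that each episode uses the worse arm with probability at least $1/4$. The regret is $\Omega(K\gamma)=\Omega(\sqrt{CK})$.

For the second bound, let $\phi(s,a)=e_a$ be $A$ equally spaced unit vectors. There is a zero-reward state with $\psi=0$, and for each $a$ a reward state with $\psi=e_a$. The measure $q$ charges only the first state and the reward state of a hidden action $a^\star$, with mass ratio

$$1:\exp\big(-B'(1+\cos(2\pi/A))/2\big).$$

Thus $C=2$ is valid. For $W_0=B'I$ and a large $B'=\mathrm{poly}(A,K)$, the action $a^\star$ reaches its reward state and all other actions reach the zero-reward state, up to exponentially small probabilities. Finding a uniformly random $a^\star$ takes $\Omega(A)$ episodes, which gives the bound. ∎

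## E Technical results

**Lemma 9.** For independent $X_i\in[0,1]$, each of the following holds with probability at least $1-\delta$:

$$\sum_iX_i\le2\sum_i\mathbb EX_i+\log\frac1\delta,\qquad\sum_i\mathbb EX_i\le2\sum_iX_i+2\log\frac1\delta.$$

*Proof.* Use $\mathbb Ee^{X_i}\le e^{2\mathbb EX_i}$, $\mathbb Ee^{-X_i}\le e^{-\mathbb EX_i/2}$, and Markov's inequality. ∎

**Lemma 10** (cf. [24]). Every nonnegative $n\times n$ matrix $U$ satisfies

$$\operatorname{per}U\le e^{-n}\prod_j\Big(\sum_iU_{ij}+(2+\log n)\max_iU_{ij}\Big).$$

*Proof.* Brégman's theorem [23] bounds the permanent of a $0/1$ matrix with column sums $k_j\ge1$ by $\prod_j(k_j!)^{1/k_j}$. The inequalities $k!\le e\sqrt k(k/e)^k$ and $e^z\le1+2z$ for $z\in[0,1]$ give

$$(k!)^{1/k}\le(k+2+\log k)/e.$$

Write column $j$ as the integral of the vectors $(\mathbf 1\{U_{ij}>s\})_i$ over $0\le s<\max_iU_{ij}$. The claim follows because the permanent is linear in each column. ∎

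**Lemma 11** (Bernstein's inequality in Hilbert space [25]). Let $\xi_j$ be independent elements of a separable Hilbert space, with $\|\xi_j\|\le b$ and $\sum_j\mathbb E\|\xi_j\|^2\le v$. With probability at least $1-\delta$,

$$\Big\|\sum_j(\xi_j-\mathbb E\xi_j)\Big\|\lesssim\sqrt{v\log(2/\delta)}+b\log(2/\delta).$$
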